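# BAYESIAN COMPRESSED SENSING: WHICH SELECTION CRITERIA ARE SAFE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy inference for sparse Bayesian models ranks the columns of a dictionary by a function of two numbers, the quality and sparsity factors. We call such a criterion *safe* if, under Tropp's exact recovery condition, it never selects a false column, whatever noise variance the model assumes. We prove that a criterion is safe exactly when its level curves are concave. This gives the exact recovery condition for the largest-coefficient and smallest-hyper-parameter criteria, raises their coherence bound from $0.375/k$ to the optimal $1/(2k-1)$, and extends to noisy data. We then determine the symmetric priors of full support for which selection by largest posterior mean is safe. They are the densities $e^{-V}$ with $V'$ non-negative and concave on the positive axis. Gaussian and Laplace priors qualify. Student-t, horseshoe and spike-and-slab priors do not.

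***Index Terms***— Bayesian, Greedy, Exact recovery, Posterior mean

## 1. INTRODUCTION

Sparse Bayesian Learning (SBL) [1] gives every coefficient its own prior variance, and the fast algorithm of [2] optimises these variances one at a time. Karseras, Leung and Dai [3] proposed changing the criterion by which this algorithm picks a column. They considered the largest gain in likelihood, the largest estimated coefficient and the smallest hyper-parameter. For all three they gave a noiseless recovery guarantee for $k$-sparse signals when the coherence is below $0.375/k$.

That three criteria share one guarantee raises a question. *How far can the criterion be changed before the guarantee is lost?*

The natural benchmark is the Exact Recovery Condition (ERC). It is necessary and sufficient for Orthogonal Matching Pursuit (OMP) [4] and for Orthogonal Least Squares (OLS) [5]. Ament and Gomes [6] showed that a coordinate ascent for SBL tends to stepwise regression as the noise variance vanishes, and proved guarantees for that limit. These results concern individual criteria, and to our knowledge no classification is known.

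We classify the criteria for which the ERC suffices in Section 3, and treat noisy data in Section 4. Section 5 contains the main result, which identifies the priors under which the posterior mean is such a criterion. It shows that selection by largest coefficient keeps the guarantee when the hyper-parameter is optimised, but loses it when the hyper-parameter is integrated out against a Gamma distribution. An example is given in Section 6.

## 2. SPARSE BAYESIAN LEARNING

Let $y=\Phi x+e$, where $\Phi\in\mathbb R^{m\times n}$ has unit-norm columns $\phi_i$ and coherence $t=\max_{i\ne j}|\phi_i^T\phi_j|$. The signal is supported in a set $K$ of size $k$. Columns in $K$ are *true* and the others are *false*. We write $P_T$ for the orthogonal projector onto $\operatorname{span}(\Phi_T)$. The ERC states that $\Phi_K$ has full column rank and
$$\rho=\max_{j\notin K}\|\Phi_K^\dagger\phi_j\|_1<1 .$$
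It holds for every $K$ of size $k$ if $t<1/(2k-1)$ [4].

SBL uses the priors $x_i\sim\mathcal N(0,\gamma_i)$, with $\gamma_i=1/\alpha_i$, and a noise variance $\sigma^2$, which we keep fixed during a run. It minimises
$$\mathcal L=\log|C|+y^TC^{-1}y,\qquad C=\sigma^2I+\Phi\operatorname{diag}(\gamma)\Phi^T .$$
A column is *active* if $\gamma_i>0$. For every column, active or not, put
$$q_i=\phi_i^TC^{-1}y,\qquad s_i=\phi_i^TC^{-1}\phi_i. \tag{1}$$
Adding $d$ to $\gamma_i$ lowers $\mathcal L$ by
$$\frac{d\,q_i^2}{1+ds_i}-\log(1+ds_i). \tag{2}$$
If $q_i^2>s_i$, the best choice is $d=(q_i^2-s_i)/s_i^2$. For an inactive column, the resulting gain, coefficient magnitude and variance are
$$F_{\mathcal L}=\frac{q^2}{s}-1-\log\frac{q^2}{s},\qquad F_x=\frac{q^2-s}{s|q|},\qquad F_\alpha=\frac{q^2-s}{s^2}. \tag{3}$$
All three are defined to be zero when $q^2\le s$.

In the noiseless limit studied in [3], $\sigma^2C^{-1}$ becomes $I-P_T$, where $T$ is the active set. The criteria then rank columns by $|q|/s^p$. Here $F_{\mathcal L}$ gives $p=1/2$, which is OLS, while $F_x$ and $F_\alpha$ both give $p=1$. The further criterion $|q|$ of [3] is OMP, with $p=0$. (We use the limits of (3). The exponents printed in [3, Eq. (5)] differ from them.)

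The same projector arises at any $\sigma>0$ when the active coefficients have flat priors. This leads to Algorithm 1.

**Algorithm 1** Pursuit with criterion $F$

> **Input:** $\Phi,y,\sigma^2$.
>
> **Initialise:** $T=\emptyset$.
>
> **Iteration:**
> - Evaluate (1) with $\sigma^{-2}(I-P_T)$ in place of $C^{-1}$.
> - Give column $i$ the score $F(q_i,s_i)$, or $0$ if $s_i=0$.
> - If all scores are $0$, quit. Otherwise add a column of largest score to $T$.
>
> **Output:** $T$ and $\Phi_T^\dagger y$.

A *criterion* is a continuous function $F:\mathbb R\times(0,\infty)\to[0,\infty)$ that is even in $q$ and vanishes at $q=0$. As a function of $|q|$ it must be non-decreasing, strictly increasing where positive, and unbounded. For each $\lambda>0$ there is then a *level curve* $h_\lambda(s)>0$ such that
$$F(q,s)-\lambda\ \text{ has the sign of }\ |q|-h_\lambda(s).$$

A criterion is **safe** if Algorithm 1 selects only true columns whenever the ERC holds and $y\in\operatorname{span}(\Phi_K)$, for every $\sigma>0$ and every way of breaking ties. As in [4, 5], one false selection counts as a failure, even if later iterations could repair it.

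If a safe criterion is positive for $q\neq0$, it recovers $x$ from $y=\Phi x$ in at most $k$ selections. Indeed, a non-zero residual in $\operatorname{span}(\Phi_K)$ correlates with some true column.

## 3. SAFE CRITERIA

We first compare a false column with the true ones. The comparison allows arbitrary data and finite prior variances. Define
$$\nu=\frac{\|\Phi^T(I-P_K)y\|_\infty}{1-\rho},$$
which is zero for noiseless data.

**Lemma 1.** *Assume the ERC, and let all level curves of $F$ be concave. Evaluate (1) with $\sigma^{-2}(I-M)$ in place of $C^{-1}$, where $0\preceq M\preceq I$ and the range of $M$ lies in $\operatorname{span}(\Phi_K)$. If a false column has a score above $F(\nu/\sigma^2,1/\sigma^2)$, then some true column has a strictly larger score.*

*Proof:* Let $j$ be the false column. Put $c=\Phi_K^\dagger\phi_j$ and $w_i=|c_i|$ for $i\in K$. Introduce an extra index $0$ with
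$$w_0=1-\|c\|_1\ge1-\rho>0,\qquad (q_0,s_0)=(\nu/\sigma^2,1/\sigma^2).$$
We have $\phi_j=\Phi_Kc+(I-P_K)\phi_j$, and $M$ annihilates the second term. Hence
$$q_j=\sum_{i\in K}c_iq_i+\sigma^{-2}\phi_j^T(I-P_K)y,\qquad |q_j|\le\sum_{i\in K\cup\{0\}}w_i|q_i|. \tag{4}$$
Put $u_i=\|M^{1/2}\phi_i\|_2$, so that $\sigma^2s_i=1-u_i^2$. The triangle and Cauchy–Schwarz inequalities give
$$u_j^2\le\Big(\sum_{i\in K}w_iu_i\Big)^2\le\rho\sum_{i\in K}w_iu_i^2. \tag{5}$$
Therefore $s_j\ge\sum_{i\in K\cup\{0\}}w_is_i$.

Let $\lambda=F(q_j,s_j)>0$ and $h=h_\lambda$. A positive concave function on $(0,\infty)$ is non-decreasing. It remains concave and non-decreasing if we set $h(0)=0$.

Suppose that no true score exceeds $\lambda$. Then $|q_i|\le h(s_i)$ for all $i\in K$, since $s_i=0$ forces $q_i=0$. By hypothesis, $|q_0|<h(s_0)$. Now (4) and Jensen's inequality give
$$|q_j|<\sum_{i\in K\cup\{0\}}w_ih(s_i)\le h(s_j)=|q_j|,$$
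a contradiction. ∎

The next theorem shows that concavity is also necessary, and that one family of dictionaries detects every violation.

**Theorem 1.** *For a criterion $F$ the following are equivalent.*

*(a) $F$ is safe.*

*(b) For every $\sigma>0$, Algorithm 1 makes no false selection when $n=4$, $K=\{1,2,4\}$, $y\in\operatorname{span}(\Phi_K)$ and $\phi_i^T\phi_j=e^{-|\theta_i-\theta_j|}$ with $\theta_1<\theta_2<\theta_3<\theta_4$.*

*(c) Every level curve $h_\lambda$ is concave.*

*(d) For every $\lambda>0$ there is an even penalty $R:\mathbb R\to[0,\infty]$, with $R(0)=0$, such that $F(q,s)\le\lambda$ exactly when $\xi=0$ maximises $q\xi-s\xi^2/2-R(\xi)$.*

*Proof:* (c)⇒(a). Apply Lemma 1 at each iteration, with $M=P_T$ and $\nu=0$.

(a)⇒(b). The Gram matrix in (b) is positive definite. Put
$$c_2=\frac{\sinh(\theta_4-\theta_3)}{\sinh(\theta_4-\theta_2)},\qquad c_4=\frac{\sinh(\theta_3-\theta_2)}{\sinh(\theta_4-\theta_2)}.$$
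Then $e^{\pm\theta_3}=c_2e^{\pm\theta_2}+c_4e^{\pm\theta_4}$. For each $i\in K$, the function $e^{-|\theta-\theta_i|}$ is a multiple of $e^{\theta}$ or $e^{-\theta}$ on $[\theta_2,\theta_4]$. It follows that
$$P_K\phi_3=c_2\phi_2+c_4\phi_4. \tag{6}$$
Since $\sinh$ is strictly superadditive on $(0,\infty)$, we have $c_2+c_4<1$. So the ERC holds.

(b)⇒(c). Suppose that $h=h_\lambda$ is not concave. There are then $0<z_2<z_4$, $w\in(0,1)$ and $z_3=wz_2+(1-w)z_4$ with
$$wh(z_2)+(1-w)h(z_4)>h(z_3).$$
For $\sigma^2<1/z_4$, set $\theta_1=0$ and $\theta_i=-\tfrac12\log(1-\sigma^2z_i)$ for $i=2,3,4$. At $T=\{1\}$ this gives $s_i=z_i$. As $\sigma\to0$ we have $(c_2,c_4)\to(w,1-w)$, so we may fix $\sigma$ with
$$c_2h(z_2)+c_4h(z_4)>h(z_3).$$

The projections of $\phi_2$ and $\phi_4$ orthogonal to $\phi_1$ are linearly independent. We can therefore choose $x_2,x_4$ so that $q_2=h(z_2)$ and $q_4=h(z_4)$ at $T=\{1\}$. These values do not depend on $x_1$. Take $x_1$ so large that column 1 is selected first.

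At the second iteration, columns 2 and 4 have score $\lambda$. By (6), $q_3=c_2q_2+c_4q_4>h(s_3)$. The false column is selected, contrary to (b).

(d)⇔(c). Statement (d) says that
$$h_\lambda(s)=\inf_{\xi>0}\big\{s\xi/2+R(\xi)/\xi\big\}. \tag{7}$$
An infimum of affine functions is concave, so (d) implies (c).

Conversely, let $h=h_\lambda$ be concave, hence non-decreasing. For $\xi\ne0$ put $R(\xi)=|\xi|\sup_{z>0}\{h(z)-z|\xi|/2\}\ge0$. Every term in (7) is at least $h(s)$, with equality if $\xi/2$ is a supergradient of $h$ at $s$. If the only supergradient is $0$, then $h(s)=\sup h$ and equality is approached as $\xi\to0$. ∎

For an inactive column, $\exp(q\xi-s\xi^2/2)$ is proportional to the likelihood of its coefficient $\xi$. Part (d) therefore says that the safe criteria are those whose thresholds are all maximum a posteriori tests of $\xi=0$, with possibly improper priors.

Theorem 1 settles three families at once.

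* **Power criteria.** For $|q|/s^p$ the level curves are $\lambda s^p$, so the criterion is safe if and only if $0\le p\le1$. The noiseless criteria of [3] are the two endpoints and the midpoint of this interval.
* **SBL criteria.** The level curves of (3) are
$$\sqrt{\kappa_\lambda s},\qquad \tfrac12\Big(\lambda s+\sqrt{s(\lambda^2s+4)}\Big),\qquad \sqrt{s(1+\lambda s)},$$
where $\kappa_\lambda>1$ is a constant. A geometric mean of positive affine functions is concave, so all three criteria are safe.
* **Evidence.** For any symmetric probability measure $\pi\ne\delta_0$, the criterion $\max\{0,\log\int e^{q\xi-s\xi^2/2}\pi(d\xi)\}$ is convex in $(q,s)$. Its sublevel sets are convex, so it is safe.

The cases $p=0$ and $p=1/2$ are the theorems of [4] and [5]. The reading of the ERC as a convex hull condition is due to Tropp [7], and its validity for the exponential kernel is known [8].

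No criterion can work under a weaker condition. In the first iteration all $s_i$ are equal, so every criterion ranks columns as OMP does. If $\rho\ge1$, that iteration can select a false column for some $y\in\operatorname{span}(\Phi_K)$ [4, Theorem 3.10]. Thus the ERC is the exact condition for each noiseless criterion of [3], and $t<1/(2k-1)$ suffices for all of them.

This coherence bound is optimal for any algorithm, as is known [9]. The $2k$ vertices of a regular simplex have coherence $1/(2k-1)$ and sum to zero, so two different $k$-sparse signals share their measurements.

## 4. LIKELIHOOD MAXIMISATION WITH NOISE

Lemma 1 also covers SBL itself, with finite variances, re-estimation and deletion. Let $\mu=\operatorname{diag}(\gamma)\Phi^TC^{-1}y$ be the posterior mean. Put $\hat x=\Phi_K^\dagger y$ and $g=\|(\Phi_K^T\Phi_K)^{-1}\|_{\infty\to\infty}$.

**Theorem 2.** *Assume the ERC and $\nu\le\sigma$, and start from $\gamma=0$.*

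*(a) Suppose each step makes the single-variance update that lowers $\mathcal L$ most. Then no false column is ever activated, and $\limsup\|\mu_K-\hat x\|_\infty\le g\sigma$. If $\min_i|\hat x_i|>g\sigma$, the active set equals $K$ from some step onwards.*

*(b) Suppose each addition selects the inactive column with the largest positive $F_x$, or the largest positive $F_\alpha$, and is made when every active variance is individually optimal. Then no false column is ever activated.*

*Neither statement holds in general for any $\nu>\sigma$.*

*Proof:* While $\gamma$ is supported in $K$, the matrix $M=I-\sigma^2C^{-1}$ meets the requirements of Lemma 1. Since $\nu\le\sigma$, all criteria in (3) vanish at $(\nu/\sigma^2,1/\sigma^2)$. Every false column with a positive score is therefore strictly outscored by a true one.

By (2), raising $\gamma_i$ can lower $\mathcal L$ by $F_{\mathcal L}(q_i,s_i)$, whether or not column $i$ is active. For an inactive column this is the best possible decrease. So the best update in (a) never activates a false column.

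In (b), the active columns satisfy $q_i^2=s_i$ by (2), and so have score zero. The true column provided by Lemma 1 is thus inactive, and it is preferred to the false one.

For the error bound in (a), note that $\mathcal L\ge m\log\sigma^2$, so the decreases tend to zero. Hence $F_{\mathcal L}(q_i,s_i)\to0$ and $\limsup q_i^2/s_i\le1$ for each $i$. As $s_i\le\sigma^{-2}$, we obtain $\limsup\sigma^2|q_i|\le\sigma$. The identity $\sigma^2C^{-1}y=y-\Phi\mu$ gives
$$\sigma^2q_K=\Phi_K^T\Phi_K(\hat x-\mu_K),$$
which proves the bound. If $\min_i|\hat x_i|>g\sigma$, every true column eventually has $\mu_i\ne0$ and is therefore active.

Finally let $\nu>\sigma$. Take two columns with inner product $\rho$, let $K=\{1\}$, and choose $y$ with $\phi_1^Ty=\sigma$ and $\phi_2^Ty=\rho\sigma+(1-\rho)\nu$. At $\gamma=0$ only the false column has a positive score. ∎

The condition $\nu\le\sigma$ has the same form as Tropp's condition for the $\ell_1$ penalty [7]. For white Gaussian noise of variance $\sigma_0^2$, a union bound shows that it holds with probability at least $1-\varepsilon$ if the model uses the inflated value $\sigma=\sigma_0\sqrt{2\log(2n/\varepsilon)}/(1-\rho)$. In contrast to [3, 6], no limit $\sigma\to0$ is taken.

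## 5. POSTERIOR MEAN PURSUIT

The criterion $F_x$ is the magnitude of a candidate's posterior mean after its variance has been optimised. The Bayesian alternative is to give the candidate a fixed prior $\pi$, for example by integrating the variance out. Its posterior mean is then
$$\mu_\pi(q,s)=\frac{\int\xi\,e^{q\xi-s\xi^2/2}\,\pi(d\xi)}{\int e^{q\xi-s\xi^2/2}\,\pi(d\xi)}.$$

Let $\pi$ be a symmetric probability measure with support $\mathbb R$. It may have atoms, and no smoothness or moment condition is imposed. The function $\mu_\pi$ is smooth, and it is odd and unbounded in $q$. Its $q$-derivative is the posterior variance, which is positive. Hence $|\mu_\pi|$ is a criterion.

**Theorem 3.** *The criterion $|\mu_\pi|$ is safe if and only if $\pi$ has a density $e^{-V}$, where $V$ is even and continuous on $\mathbb R$, and $V'$ exists and is non-negative and concave on $(0,\infty)$.*

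*Proof:* Fix $\lambda>0$. The level curve $h=h_\lambda$ is smooth by the implicit function theorem, and satisfies
$$\int(\xi-\lambda)\,e^{h(s)\xi-s\xi^2/2}\,\pi(d\xi)=0. \tag{8}$$
Write $\mathbb E$ for the posterior expectation at $(h(s),s)$. Put $X=\xi-\lambda$, $v=\mathbb EX^2$ and $b=h'(s)$. Note that $\mathbb EX=0$ and $b\xi-\xi^2/2=\big(b^2-(\xi-b)^2\big)/2$.

Differentiating (8) once gives $\mathbb E[X(b\xi-\xi^2/2)]=0$. Equivalently,
$$\mathbb E\big[X(\xi-b)^2\big]=0,\qquad b=\lambda+\frac{\mathbb EX^3}{2v}. \tag{9}$$
Differentiating twice gives $h''v+\mathbb E[X(b\xi-\xi^2/2)^2]=0$. By (9), this reduces to
$$h''(s)=-\frac{\mathbb E\big[X(\xi-b)^4\big]}{4v}. \tag{10}$$
By Theorem 1, safety is equivalent to this fifth-order moment being non-negative for all $\lambda$ and $s$.

*Sufficiency.* Let $\psi=V'$, with $\psi(0)=0$. This function is odd, and it is concave on $[0,\infty)$ because $\psi(0+)\ge0$.

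For $a>0$, the function $\psi(a+z)+\psi(a-z)$ is non-increasing in $z\ge0$. For $z\le a$ this holds because it is even and concave on $[-a,a]$. For $z\ge a$ it equals $\psi(z+a)-\psi(z-a)$, an increment of a concave function.

Let $f$ be the posterior density. It follows that
$$\ell_a(z)=\log\frac{f(a+z)}{f(a-z)}=2(h(s)-sa)z-V(a+z)+V(a-z)$$
is convex on $[0,\infty)$, with $\ell_a(0)=0$. We use this fact at two different centres $a$.

First take $a=\lambda$. The function $D(z)=f(\lambda+z)-f(\lambda-z)$ has the sign of $\ell_\lambda(z)/z$, which is non-decreasing. Also $\int_0^\infty zD(z)\,dz=\mathbb EX=0$. So there is a finite $z_0$ with $(z^2-z_0^2)D(z)\ge0$ for all $z>0$. Consequently
$$\mathbb EX^3=\int_0^\infty z(z^2-z_0^2)D(z)\,dz\ge0 .$$
By (9), $\delta=b-\lambda\ge0$, and in particular $b>0$.

Now take $a=b$, and define
$$\omega(z)=(z+\delta)f(b+z)-(z-\delta)f(b-z),\qquad z>0.$$
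For $r=0,2,4$ we have $\mathbb E[X(\xi-b)^r]=\int_0^\infty z^r\omega(z)\,dz$. Thus (8) and (9) give
$$\int_0^\infty\omega(z)\,dz=\int_0^\infty z^2\omega(z)\,dz=0. \tag{11}$$
The function $\omega$ is positive on $(0,\delta]$. On $(\delta,\infty)$ it has the sign of
$$\log\frac{z+\delta}{z-\delta}+\ell_b(z).$$
Both terms are convex, the first having second derivative $(z-\delta)^{-2}-(z+\delta)^{-2}\ge0$. Therefore $\{z:\omega(z)<0\}$ is an interval.

If this interval is empty, (11) forces $\omega=0$, and $h''(s)=0$. Otherwise let $z_1<z_2$ be its endpoints. We cannot have $z_2=\infty$, since then $\int_0^\infty(z^2-z_1^2)\omega(z)\,dz<0$, contrary to (11). Using (11) once more,
$$\mathbb E\big[X(\xi-b)^4\big]=\int_0^\infty(z^2-z_1^2)(z^2-z_2^2)\,\omega(z)\,dz\ge0, \tag{12}$$
because the integrand is non-negative. By (10), $h$ is concave.

*Necessity.* Suppose that all level curves are concave. At $q=sa$ the posterior is proportional to $e^{-s(\xi-a)^2/2}\pi(d\xi)$. For $\varepsilon>0$ and $s\ge\varepsilon^{-2}$, splitting the integral at $|\xi-a|=\varepsilon$ gives
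$$|\mu_\pi(sa,s)-a|\le\varepsilon+\frac{\varepsilon\,e^{-3s\varepsilon^2/8}}{\pi([a-\varepsilon/2,a+\varepsilon/2])}.$$
Since $\pi$ has full support, $\mu_\pi(sa,s)\to a$ for every $a$ as $s\to\infty$. Monotonicity in $q$ then yields $h_\lambda(s)/s\to\lambda$.

Concavity now forces $h_\lambda'(s)\ge\lambda$ for every $s$. By (9), the third central moment of the posterior is non-negative whenever $q>0$. That moment equals $\partial_q^2\mu_\pi$. So $\mu_\pi(\cdot,s)$ is convex on $[0,\infty)$ for every $s$.

Let $e^{-V_s}$ be the density of $\pi*\mathcal N(0,1/s)$. Differentiating it gives Tweedie's formula,
$$V_s'(a)=s\big(a-\mu_\pi(sa,s)\big).$$
Thus $V_s'$ is odd, and concave on $[0,\infty)$. If it decreased anywhere on that half-line, it would tend to $-\infty$, and $e^{-V_s}$ would not be integrable. Hence $V_s'$ is non-decreasing and non-negative there, and $V_s$ is convex on $\mathbb R$.

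A weak limit of log-concave probability measures on $\mathbb R$ is either a point mass or has a log-concave density [10]. Letting $s\to\infty$, we conclude that $\pi$ has a density $e^{-V}$ with $V$ even and convex. Full support makes $V$ finite. The density is then bounded and continuous, so $V_s\to V$ pointwise.

For fixed $\varepsilon>0$, the quotient $(V_s(a+\varepsilon)-V_s(a))/\varepsilon$ is an average of translates of $V_s'$. It is therefore non-negative and concave in $a>0$. Both properties survive the limits $s\to\infty$ and then $\varepsilon\to0$. So the right derivative of $V$ is non-negative and concave on $(0,\infty)$. It is in particular continuous there, and so equals $V'$. ∎

The third-moment step and the smoothing argument mirror the theory of the GHS inequality, where $V'$ is convex and the third cumulant has the opposite sign [11, 12]. Counting sign changes is also a classical method [13]. The additional ingredient that safety requires is the fifth-order inequality (12), which we have not seen elsewhere.

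By Theorem 3, the Gaussian, Laplace, elastic net and logistic priors are safe. A density proportional to $e^{-|\xi|^r}$ is safe exactly when $1\le r\le2$, so log-concavity is necessary but not sufficient. Among priors of full support, an atom at zero or a tail heavier than exponential rules out safety. This includes spike-and-slab and horseshoe priors, and the Student-t prior obtained from a Gamma distribution on $\alpha_i$.

For the hierarchical priors used in SBL, the loss is nevertheless bounded.

**Theorem 4.** *Let $\pi\ne\delta_0$ be any mixture of the distributions $\mathcal N(0,\gamma)$, $\gamma\ge0$. Suppose that the ERC holds with $\rho\le2/3$, or that $t<1/(2k-1)$. Then, for every $\sigma>0$, Algorithm 1 with $F=|\mu_\pi|$ recovers $x$ from $y=\Phi x$ without a false selection.*

*Proof:* Put $\tau=\gamma/(1+\gamma s)\in[0,1/s)$. The posterior of $\gamma$ is its prior reweighted by $(1+\gamma s)^{-1/2}e^{q^2\tau/2}$, and $\mu_\pi=q\,\mathbb E\tau$. Differentiating,
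$$\partial_q\mu_\pi=\mathbb E\tau+q^2\operatorname{Var}\tau,$$
$$-\partial_s\mu_\pi=q\Big(\mathbb E\tau^2+\tfrac12\operatorname{Var}\tau+\tfrac12q^2\operatorname{Cov}(\tau,\tau^2)\Big).$$
The range of $\tau$ gives $\operatorname{Var}\tau\le\mathbb E\tau^2\le\mathbb E\tau/s$ and $0\le\operatorname{Cov}(\tau,\tau^2)\le(2/s)\operatorname{Var}\tau$. Hence every level curve satisfies
$$0\le s\,h'(s)/h(s)\le3/2. \tag{13}$$

Suppose that a false column $j$ attains the largest score $\lambda>0$ at some $T\subsetneq K$. Use the notation of Lemma 1 with $M=P_T$, and put $B=(1-u_j^2)^{-3/2}\ge1$. By (4), $h(s_j)\le\sum_{i\in K\setminus T}w_ih(s_i)$. Together with (13), this gives
$$1\le\sum_{i\in K\setminus T}w_i\max\big\{1,B(1-u_i^2)^{3/2}\big\}. \tag{14}$$

Let $\rho\le2/3$. By (5), $\zeta=9u_j^2/4$ lies in $[0,1]$, and $\sum_{i\in K}w_i(1-u_i^2)\le\frac23(1-\zeta)$. Since $B$ is convex in $\zeta$,
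$$B-1\le\big((9/5)^{3/2}-1\big)\zeta\le\tfrac32\zeta .$$
Each maximum in (14) is at most $1+(B-1)(1-u_i^2)$. The sum is therefore at most $\frac23+\zeta(1-\zeta)\le\frac{11}{12}$, a contradiction.

Now let $t<1/(2k-1)$, and put $l=|T|$. Diagonal dominance of $\Phi_K^T\Phi_K$ gives
$$w_i\le\frac{t}{1-(k-1)t}<\frac1k,\qquad u_j^2\le\frac{lt^2}{1-(k-1)t}\le\frac{l}{3k}.$$
The last step uses that $l\ge1$ implies $k\ge2$ and so $t<1/3$. Thus $1/B\ge1-\frac32u_j^2\ge1-l/k$. The sum in (14) is strictly less than $B(1-l/k)\le1$, again a contradiction.

Only true columns are therefore selected. Since $|\mu_\pi|>0$ for $q\ne0$, selection continues until the residual vanishes. ∎

A coherence bound on its own thus cannot distinguish between hierarchical priors, since all of them attain the optimal one. The ERC does distinguish between them.

## 6. NUMERICAL EXAMPLE

The following instance can be checked by hand.

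1. Take the dictionary of Theorem 1(b) with $(e^{-\theta_i})=(1,\,0.995,\,0.97,\,0.9)$. The ERC holds, with $\rho\approx0.999$.
2. Set $x=(1,\,0.2,\,0,\,0.2)$, $y=\Phi x$ and $\sigma=0.01$.
3. Since $\Phi^Ty\approx(1.379,\,1.376,\,1.351,\,1.281)$, every criterion below selects column 1 first.

The table gives the second iteration, with the winning scores in bold.

| | Column 2 (true) | Column 3 (false) | Column 4 (true) |
|---|---|---|---|
| Sparsity factor $s$ | 99.75 | 591 | 1900 |
| $q$ (OMP) | 38.0 | 129.1 | **398.0** |
| $q/\sqrt s$ (OLS) | 3.80 | 5.31 | **9.13** |
| $q/s$ | **0.381** | 0.218 | 0.209 |
| $F_x$ | **0.355** | 0.211 | 0.207 |
| $\mu_\pi$, standard Laplace prior | **0.371** | 0.217 | 0.209 |
| $\mu_\pi$, prior $0.99\,\delta_0+0.01\,\mathcal N(0,1)$ | 0.213 | **0.218** | 0.209 |

The five safe criteria disagree on the winner, but each picks a true column. The spike-and-slab prior shrinks the large but uncertain coefficient of column 2 and leaves the other two almost unchanged. As a result the false column wins.

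## 7. CONCLUSION

A selection criterion inherits Tropp's guarantee at every noise variance exactly when its level curves are concave. The SBL criteria behind [3] have this property, which gives them the optimal coherence bound and a sharp noise threshold for avoiding false columns. Ranking by evidence is safe under every non-degenerate symmetric prior. Ranking by posterior mean, under a symmetric prior of full support, is safe exactly when $V'$ is non-negative and concave on the positive axis. Among the priors $e^{-|\xi|^r}$, this is the range from Laplace to Gaussian.
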